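\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dof}{dof}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Generic Rigidity of Mixed Distance and Bearing Networks in $\mathsf{SE}(3)$ Has No Submodular Counting Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which sensing graphs make a team of robots in $\mathsf{SE}(3)$ rigid. In cooperative manipulation, these are the graphs whose rigidity matrix generates all internal forces. We consider generic positions and directed graphs whose edges carry body-frame bearings, some of them also distances. Classical rigidity theories answer such questions by counting, as in Laman's theorem. For every $k$, we construct two bounded-degree graphs on $O(k)$ agents, with one distance each or with none, that no sentence of $k$-variable counting logic distinguishes. One is infinitesimally and globally rigid, and the other is flexible. We deduce, without any complexity-theoretic assumption, that rigidity is characterized neither by a submodular sparsity count nor by a cover formula with an automorphism-invariant optimum, provided that these are evaluated by counting with a bounded number of variables. Nor is it definable in fixed-point logic with counting. Bearings without distances are essential: if every edge carries both, the problem reduces to ordinary rigidity in $\R^3$.
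\end{abstract}

\begin{IEEEkeywords}
Distance rigidity, bearing rigidity, global rigidity, cooperative manipulation, Laman's theorem.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{obots} that share no reference frame must infer their relative poses from onboard sensors. A camera gives the bearing of a neighbor in the body frame, and a ranging device may add its distance. Rigidity theory tells whether such measurements fix the geometry of the team, and it underlies much of formation control and localization \cite{oh,zhao}.

Verginis, Zelazo and Dimarogonas \cite{vzd} introduced distance and bearing (D\&B) rigidity in $\mathsf{SE}(3)$ and tied it to cooperative manipulation. For the complete graph, they proved that the rows of the rigidity matrix span the internal forces of a rigid grasp. The same identity holds for another graph exactly when that graph is infinitesimally rigid. Since large teams cannot sense all pairs, one needs to know which graphs these are.

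In the classical theories, the answer takes two forms. The first is a \emph{sparsity count}. A graph on $N$ vertices is generically rigid in the plane if and only if it contains $2N-3$ edges of which at most $2j-3$ lie on any $j\geq2$ vertices \cite{laman}. Similar counts govern bearings in a common frame \cite{whiteley}, mixed directions and lengths in the plane \cite{sw}, body-bar frameworks \cite{tay}, and molecular frameworks \cite{kt}. The second form is a \emph{cover formula}, which certifies flexibility by a count over the rigid clusters \cite{ly}. Distances in $\R^3$ are now known to obey such a formula \cite{cjt,jt}, and their rigidity can be tested in deterministic polynomial time \cite{dt}.

For body-frame bearings on directed graphs in $\mathsf{SE}(3)$, the literature provides rank tests \cite{mcf,mcz} and an equivalence with angle rigidity \cite{presenza}, but neither a count nor a cover formula. The closest negative result that we know is that bar-joint rigidity is not definable in first-order logic \cite{bv}. Graph connectivity shares this limitation, so it does not rule out a theorem like Laman's.

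This paper makes two contributions. First, we construct pairs of bounded-degree sensing graphs, one globally rigid and one flexible, that cannot be separated by counting with fewer than $cN$ variables, for a constant $c>0$. This order is the largest possible, since $N$ variables identify a graph among those on $N$ agents. The orbits of tuples of agents in the two graphs also correspond to each other. Second, we use this correspondence to exclude both classical forms of answer. The exclusion covers every submodular sparsity count and every automorphism-invariant certificate that is evaluated by counting with a bounded number of variables. The results are unconditional. They concern generic positions and directed graphs in which a bearing need not come with a distance.

The combinatorial skeleton is the parity construction of Cai, F\"urer and Immerman \cite{cfi}, analyzed through Hella's bijective game \cite{hella}. Its symmetries have been used for other lower bounds, e.g., in \cite{ggpp}, and it is known that randomness can reveal its parity \cite{eg}. Our task is to make a \emph{generic} framework detect this parity. Classical computing linkages use specially chosen lengths \cite{km}, which genericity forbids. We use bearings to keep the rotation axes of distant bodies parallel instead. This yields a closed train of sliders whose overall transmission ratio is exactly $+1$ or $-1$.

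Section \ref{sec:prelim} collects the background, and Section \ref{sec:model} gives the sensing model. Section \ref{sec:linkages} builds mechanisms from bearings. Section \ref{sec:main} contains the main results, Section \ref{sec:disc} discusses their scope, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

A family of points of $\R^3$ is \emph{generic} if its coordinates are algebraically independent over $\Q$. A \emph{similarity} and a \emph{similarity field} are maps
\[
g(z)=t+\rho Qz,\qquad X(z)=t+sz+\omega\times z,
\]
respectively, with $t,\omega\in\R^3$, $\rho>0$, $Q\in\mathsf{SO}(3)$ and $s\in\R$. We call $Q$ and $\omega$ their \emph{rotation parts}. The fields form a space of dimension seven. We use four standard facts.

1) A similarity or a similarity field is determined by its values at three non-collinear points. A field that vanishes at two distinct points is an infinitesimal rotation about their line.

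2) The infinitesimal rotations about six generic lines form a basis of the fields with $s=0$, because this holds for the edges of a tetrahedron.

3) A countable semialgebraic set is finite. An isolated point of a semialgebraic set defined over a field $K\subseteq\R$ has coordinates algebraic over $K$ \cite{bcr}.

4) For every $k$ there is a connected cubic graph $H$ on $m=O(k)$ vertices such that, for every set $S$ of at most $k$ vertices, $H-S$ has a component with more than $m/2$ vertices. Indeed, cubic graphs with edge expansion at least a constant $h>0$ exist for all large even $m$ \cite{bollobas}, and the absence of such a component forces $h(m-|S|)\leq3|S|$. We denote this component by $B(S)$. Note that $B(S')\subseteq B(S)$ for $S\subseteq S'$.

We next make precise what counting can see. A \emph{structure} is a finite set with an indexed family of relations, for example a graph with a distinguished set of edges.

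\begin{definition}\label{def:twins}
Two structures are \emph{$k$-equivalent} if there is a relation $\sim$ between their tuples of equal length at most $k$, relating the empty tuples, such that $\mathbf a\sim\mathbf a'$ implies the following.
\begin{itemize}
\item[T1)] The assignment $a_i\mapsto a_i'$ is an isomorphism of the induced substructures.
\item[T2)] $(a_{i_1},\dots,a_{i_l})\sim(a'_{i_1},\dots,a'_{i_l})$ for all $l\leq k$ and all indices $i_1,\dots,i_l$.
\item[T3)] If the length is less than $k$, there is a bijection $f$ between the underlying sets with $(\mathbf a,i)\sim(\mathbf a',f(i))$ for all $i$.
\end{itemize}
Related tuples are called \emph{partners}. The structures are \emph{$k$-twins} if, moreover, they have groups of automorphisms $\Gamma$ and $\Gamma'$ such that $\mathbf a\sim\mathbf a'$ implies:
\begin{itemize}
\item[T4)] The partners of $\mathbf a$ form the orbit $\Gamma'\mathbf a'$, and those of $\mathbf a'$ form the orbit $\Gamma\mathbf a$.
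\end{itemize}
A \emph{$k$-count} is any function, or property, that takes equal values on $k$-equivalent structures.
\end{definition}

Repeated use of T3 gives, for each $l\leq k$, a bijection between the $l$-tuples that sends every tuple to a partner. Hence the numbers of vertices, of edges, and of copies of any subgraph on at most $k$ vertices are $k$-counts when $k\geq2$. The notion is much wider than these examples.

\begin{lemma}[\cite{cfi,hella,otto}]\label{lem:logic}
Structures that are $k$-equivalent satisfy the same first-order sentences with counting quantifiers and $k$ variables. Every property definable in fixed-point logic with counting is a $k$-count for some $k$.
\end{lemma}

\section{Distance and Bearing Networks in $\mathsf{SE}(3)$}\label{sec:model}

Consider $N$ agents with poses $(p_i,R_i)\in\mathsf{SE}(3)$, $i\in\mathcal N$. A \emph{sensing graph} is a structure $\G=(\mathcal N,\E,\E_d)$, where $\E$ is a set of ordered pairs of distinct agents and $\E_d\subseteq\E$. For $(i,j)\in\E$, agent $i$ \emph{sees} $j$, that is, it measures
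\[
R_i^\top\frac{p_j-p_i}{\|p_j-p_i\|}.
\]
On the \emph{ranged} edges $\E_d$, the distance $\|p_j-p_i\|$ is measured as well. The case $\E_d=\emptyset$ is $\mathsf{SE}(3)$ bearing rigidity \cite{mcf}. The D\&B rigidity function of \cite{vzd} is obtained by numbering the agents and taking
\begin{equation}\label{eq:numbering}
\E_d=\{(i,j)\in\E:i<j\}.
\end{equation}

The rigidity matrix $\mathcal R_\G$ maps the linear and angular velocities $(u_i,\omega_i)$, expressed in the inertial frame, to the rates of the measurements. Its nullspace consists of the \emph{motions}, i.e., the solutions of
\begin{equation}\label{eq:motion}
u_j-u_i=\omega_i\times(p_j-p_i)+s_{ij}(p_j-p_i),\quad (i,j)\in\E,
\end{equation}
for some reals $s_{ij}$ that vanish on $\E_d$. Likewise, poses $(q_i,Q_iR_i)$ give the same measurements exactly when
\begin{equation}\label{eq:real}
q_j-q_i=\rho_{ij}Q_i(p_j-p_i),\quad (i,j)\in\E,
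\end{equation}
for some $\rho_{ij}>0$ that equal $1$ on $\E_d$. We call a solution $(q,Q)$ a \emph{realization}. Neither system involves the attitudes $R_i$.

A motion is \emph{trivial} if, for a single similarity field $X$, all $u_i$ equal $X(p_i)$ and all $\omega_i$ equal its rotation part. Trivial realizations are defined likewise by a single similarity. If $\E_d\neq\emptyset$, the trivial solutions automatically preserve scale.

\begin{definition}
For generic $p$, let $\dof(\G)$ be the dimension of the space of motions modulo the trivial ones. The graph is \emph{rigid} if $\dof(\G)=0$, and \emph{flexible} otherwise. It is \emph{globally rigid} if, for every generic $p$, all realizations are trivial.
\end{definition}

The rank of $\mathcal R_\G$ is maximal at every generic $p$, so $\dof(\G)$ is well defined. By the constant rank theorem, as in \cite{ar}, a flexible graph has a continuous family of nontrivial realizations. It is therefore not globally rigid.

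Suppose now that the agents rigidly grasp an object centered at $p_O$. The grasp matrix $G$ is defined by letting $G^\top$ map the object velocity $(\dot p_O,\omega_O)$ to the agent velocities $u_i=\dot p_O+\omega_O\times(p_i-p_O)$, $\omega_i=\omega_O$. The internal forces form $\mathrm{null}(G)$. The argument of \cite[Th.~1]{vzd} gives the following.

\begin{proposition}\label{prop:grasp}
If $\E_d\neq\emptyset$ and $p$ is generic, then $\mathrm{range}(\mathcal R_\G^\top)$ is a subspace of $\mathrm{null}(G)$ of codimension $\dof(\G)$.
\end{proposition}
\begin{IEEEproof}
The trivial motions form $\mathrm{range}(G^\top)$, which has codimension $\dof(\G)$ in $\mathrm{null}(\mathcal R_\G)$. Take orthogonal complements.
\end{IEEEproof}

\section{Linkages Built from Bearings}\label{sec:linkages}

We design our networks as mechanisms whose parts can move, turn, and change size. All positions are generic from now on.

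\begin{definition}
A \emph{linkage} $\Lk$ has finitely many nodes, each a \emph{pin} or a \emph{center}, covered by an indexed family of nonempty sets called \emph{bodies}. One body is the \emph{ground}. A \emph{motion} assigns a similarity field $X_\beta$ to each body $\beta$, zero for the ground, such that bodies sharing a node $i$ agree at $p_i$ and bodies sharing a center also have equal rotation parts. A \emph{realization} assigns similarities $g_\beta$, the identity for the ground, under the same conditions. The linkage is \emph{rigid} if its only motion is zero.
\end{definition}

Two bodies that share a center thus differ by a dilation about it.

To turn $\Lk$ into a sensing graph $\G(\Lk)$, choose for each pin one body containing it, called its \emph{home}. The agents are the nodes, together with two new \emph{observers} $o_\beta,o'_\beta$ for each body $\beta$. These observers see each other and every node of $\beta$. A node of $\beta$ sees both of them if it is a center, or if it is a pin with home $\beta$. No edge is ranged.

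\begin{lemma}\label{lem:graph}
The motions of $\G(\Lk)$ modulo the trivial ones form a space isomorphic to the space of motions of $\Lk$. The realizations of $\G(\Lk)$, up to a common similarity, correspond bijectively to those of $\Lk$. Both statements persist if one edge between the observers of the ground is ranged.
\end{lemma}
\begin{IEEEproof}
Fix a body $\beta$ with observers $o,o'$, and put $b=p_{o'}-p_o$.

Given a motion of the graph, \eqref{eq:motion} on $(o,o')$ yields a unique field $X_\beta$ that matches $u_o$, $\omega_o$ and $u_{o'}$. Subtract it. The edge $(o',o)$ then gives $\omega_{o'}=\theta b$ for some $\theta$. For $i\in\beta$, the edges $(o,i)$ and $(o',i)$ give
\[
u_i=s_{oi}(p_i-p_o)=\theta b\times(p_i-p_{o'})+s_{o'i}(p_i-p_{o'}).
\]
The three vectors involved are linearly independent, so $\theta=0$ and $u_i=0$. If $i$ sees both observers, then $\omega_i$ is parallel to two independent vectors and vanishes.

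Given a realization, there is likewise a unique similarity $g_\beta$ that matches $q_o$, $Q_o$ and $q_{o'}$. Apply its inverse. Then $Q_{o'}$ is a rotation about $b$. For $i\in\beta$, consider the open half-plane that contains $p_i$ and is bounded by the line $p_op_{o'}$. By \eqref{eq:real}, the point $q_i$ lies in this half-plane and in its image under the rotation about that line. Hence $Q_{o'}=I_3$, and the two rays to $q_i$ meet only at $p_i$. If $i$ sees both observers, then $Q_i$ fixes two independent vectors and equals $I_3$.

Thus the $X_\beta$, or the $g_\beta$, satisfy the compatibility conditions of $\Lk$ and determine the solution of the graph. Normalizing on the ground removes the trivial solutions. Conversely, every motion or realization of $\Lk$ solves \eqref{eq:motion} or \eqref{eq:real} if each pin takes the rotation part of its home. The ranged edge only requires that the ground keep its scale.
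\end{IEEEproof}

\begin{lemma}\label{lem:finite}
In every realization of a rigid linkage, the coefficients of all $g_\beta$ are algebraic over the field $\Q(p)$ generated by the coordinates of its nodes.
\end{lemma}
\begin{IEEEproof}
Let $o,o'$ be the observers of the ground. Let $M$ be the manifold of configurations of $\G(\Lk)$ with $p_o=0$, $R_o=I_3$, $\|p_{o'}\|=1$, and adjacent agents at distinct positions. Its dimension is $D=6N-7$. Let $\gamma$ be the bearing map on $M$.

Extend the node positions to a configuration of transcendence degree $6N$, and move it into $M$ by a similarity. The resulting point $x$ has transcendence degree $D$. By Lemma \ref{lem:graph}, $\gamma$ is an immersion at $x$, so $x$ is isolated in its fiber. By fact 3, $\gamma(x)$ has transcendence degree at least $D$.

Any $y$ in this fiber has transcendence degree at most $D$, and $\gamma(y)=\gamma(x)$ is algebraic over $\Q(y)$. Hence $y$ is algebraic over $\Q(\gamma(x))$, and the fiber is countable. By Lemma \ref{lem:graph}, $\Lk$ has countably many realizations. They form a semialgebraic set defined over $\Q(p)$, so fact 3 applies again.
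\end{IEEEproof}

\subsection{Couplings}

Let $J_1,\dots,J_l$ be disjoint sets of new nodes. The \emph{chain} from a body $\beta$ to a body $\beta'$ with these joints adds $J_1$ to $\beta$, adds $J_l$ to $\beta'$, and creates the inner bodies $J_1\cup J_2,\dots,J_{l-1}\cup J_l$.

An \emph{attitude chain} has four joints, each a single center. If they lie at $z_1,\dots,z_4$, it requires
\[
X_{\beta'}(z)-X_\beta(z)=\textstyle\sum_{j=1}^4\lambda_j(z-z_j)
\]
for some reals $\lambda_j$. The $z_j$ are affinely independent, so this says exactly that $\omega_\beta=\omega_{\beta'}$. A \emph{scale chain} has six joints, each a pair of pins. By facts 1 and 2, it says exactly that $s_\beta=s_{\beta'}$. In both chains, the end fields determine the inner ones.

A \emph{direction} is a vector $n=p_{\alpha'}-p_\alpha$, where $\alpha,\alpha'$ are two pins of the ground, called its \emph{anchors}. Different directions have disjoint anchors and are thus jointly generic. The next lemma allows one direction to be reused on many independently moving pairs.

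\begin{lemma}\label{lem:coupling}
Let $n$ be a direction, and let $i,j$ be distinct pins, not both anchors of $n$. There is a fixed pattern of new bodies, called an \emph{$n$-coupling}, whose only old nodes are $i$, $j$ and the anchors, with the following property. Velocities $u_i,u_j$ extend to a motion of these bodies if and only if
\begin{equation}\label{eq:coupling}
n^\top u_i=n^\top u_j,
\end{equation}
and the extension is unique.
\end{lemma}
\begin{IEEEproof}
Take a new body containing both anchors. Its field is $\theta n\times(z-p_\alpha)$, with $\theta$ free. Join it to another new body, called a \emph{link}, by an attitude chain and by a scale chain. The possible fields of the link are exactly
\[
z\mapsto t+\theta n\times z,\qquad t\in\R^3,\ \theta\in\R,
\]
and each of them determines the fields of the auxiliary bodies.

Build two separate links and a new pin $l$. Put $i,l$ in the first link and $l,j$ in the second. The resulting condition is
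\[
u_j-u_i=\theta_1n\times(p_l-p_i)+\theta_2n\times(p_j-p_l).
\]
By genericity, $n$, $p_l-p_i$ and $p_j-p_l$ are linearly independent. The two cross products therefore form a basis of $n^\perp$.
\end{IEEEproof}

A \emph{slider} of type $(n,n')$ is a new pin that is $n$-coupled to the first anchor of $n$ and $n'$-coupled to the first anchor of $n'$. Its possible velocities are the multiples of $n\times n'$.

\subsection{Probes}

A rigid linkage may have several realizations. For instance, the elbow of a coupling can bend either way. The next device will remove all such ambiguities at the total cost of one degree of freedom.

A \emph{probe} from a body $\mu$ to a body $\beta$ is a chain whose three joints are a center, a center and a pin, in this order. A \emph{collector} is a new body $\mu$ with seven probes to existing bodies, repetitions being allowed.

\begin{lemma}\label{lem:probe}
\begin{enumerate}
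\item A probe imposes one linear equation on $X_\mu,X_\beta$, and these determine its inner fields. When a collector is added to a linkage, every motion extends uniquely.
\item Let a probe from $\mu$ to $\beta$ be added to a rigid linkage containing $\beta$, either alone or as part of a collector. In every realization with $g_\mu=\id$, the body $\beta$ and both inner bodies are also assigned the identity.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $z_1,z_2,z_3$ be the positions of the joints.

1) The condition is
\[
(X_\beta-X_\mu)(z_3)=\lambda_1(z_3-z_1)+\lambda_2(z_3-z_2).
\]
It determines $\lambda_1,\lambda_2$, and it is solvable exactly when $\nu^\top(X_\beta-X_\mu)(z_3)=0$, where $\nu=(z_3-z_1)\times(z_3-z_2)$. As the three points vary, the functionals $X\mapsto\nu^\top X(z_3)$ have no common nonzero kernel vector. Seven generic ones therefore form a basis of the dual of the space of fields. Hence the seven equations of a collector have a unique solution $X_\mu$.

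2) The inner similarities are $D_1$ and $D_1\circ D_2$, where $D_j$ is a dilation about $z_j$ with ratio $\rho_j>0$. Both preserve the plane through $z_1,z_2,z_3$. Hence
\[
\det\big(g_\beta(z_3)-z_3,\ z_1-z_3,\ z_2-z_3\big)=0.
\]
The realization restricts to one of the original rigid linkage. By Lemma \ref{lem:finite}, $g_\beta$ is algebraic over the old coordinates, while the nine new coordinates are algebraically independent over them. So the determinant vanishes identically in $z_1,z_2,z_3$, which forces $g_\beta=\id$. Now $D_2(z_3)=D_1^{-1}(z_3)$, that is,
\[
(\rho_2-1)(z_3-z_2)=(\rho_1^{-1}-1)(z_3-z_1).
\]
Thus $\rho_1=\rho_2=1$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

We first construct rigid and flexible twins. We then derive the consequences for sparsity counts and cover formulas, and finally treat the convention \eqref{eq:numbering}.

\subsection{Rigid and Flexible Twins}

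\begin{theorem}\label{th:twins}
There is a constant $C$ such that, for all positive integers $k$ and $r$, there are sensing graphs $\G^+$ and $\G^-$ with at most $Ckr$ agents and maximum degree at most $C$ for which:
\begin{enumerate}
\item $\G^+$ and $\G^-$ are $k$-twins;
\item $\G^+$ is rigid and globally rigid;
\item $\dof(\G^-)\geq r$.
\end{enumerate}
The graphs can be taken with exactly one ranged edge each, or with none.
\end{theorem}

With one ranged edge, Proposition \ref{prop:grasp} shows that $\G^+$ generates every internal force of a generic grasp, whereas $\G^-$ misses at least $r$ dimensions of them.

The proof needs two preliminary results. Let $H$ be the cubic graph of fact 4, with vertices $1,\dots,m$ and edge set $E$. Orient its edges arbitrarily, and let $E(v)$ be the set of three edges at $v$. Given $\tau\in\Z_2^m$, we build a linkage, called a \emph{train}, in three steps. We write $|\cdot|$ for the sum of a vector over $\Z_2$.

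\emph{Reversers.} For each $e\in E$, introduce six directions $a,b,c,f,y^0,y^1$, where we suppress the index $e$. For $\sigma\in\Z_2$, the \emph{reverser} $K_e^\sigma$ is a sequence of four sliders of types
\[
(a,c),\quad(y^\sigma,c),\quad(b,c),\quad(a,c).
\]
Consecutive sliders are coupled by $y^{1-\sigma}$, $a$ and $f$, respectively. Write their velocities as $\lambda_0\,a\times c$, $\lambda_1\,y^\sigma\times c$, $\lambda_2\,b\times c$ and $\lambda_3\,a\times c$, and put $[n,n']=\det(n,n',c)$. Then \eqref{eq:coupling} reads
\begin{align*}
\lambda_0[y^{1-\sigma},a]&=\lambda_1[y^{1-\sigma},y^\sigma],\\
\lambda_1[a,y^\sigma]&=\lambda_2[a,b],\\
\lambda_2[f,b]&=\lambda_3[f,a].
\end{align*}
All these brackets are nonzero. Hence $\lambda_0$ is free, determines the other coefficients, and
\begin{equation}\label{eq:reverser}
\lambda_3=(-1)^\sigma d_e\lambda_0,\qquad
d_e=\frac{[a,y^0][a,y^1][f,b]}{[y^0,y^1][a,b][f,a]}.
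\end{equation}
Exchanging $y^0$ and $y^1$ thus changes only the sign of the transmission ratio.

\emph{Blocks.} Introduce directions $l_v,l_v'$ for $0\leq v\leq m$ and $n_v$ for $1\leq v\leq m$. Let $i_v$ be a slider of type $(l_v,l_v')$. For $\sigma\in\Z_2^{E(v)}$, the \emph{block} $(v,\sigma)$ is a path from $i_{v-1}$ to $i_v$ through new copies of the three reversers $K_e^{\sigma_e}$, $e\in E(v)$, in a fixed order. A reverser is traversed forward if $v$ is the tail of $e$, and backward otherwise. The four connections of the path are $n_v$-couplings.

The direction $n_v$ is not orthogonal to the line of any slider. By \eqref{eq:reverser}, the block therefore imposes exactly
\begin{equation}\label{eq:block}
n_v^\top u_{i_v}=\pi_v\,n_v^\top u_{i_{v-1}},\quad
\pi_v=(-1)^{|\sigma|}\!\prod_{e\in E(v)}\!d_e^{\pm1},
\end{equation}
where the exponent is $+1$ at the tail of $e$ and $-1$ at its head. Its inner velocities are determined by those of its ends. The train contains, for each $v$, all four blocks $(v,\sigma)$ with $|\sigma|=\tau_v$. They impose the same equation.

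\emph{Return path.} Add sliders $j_v$ of type $(l_v,l_v')$ for $0<v<m$, and put $j_0=i_0$, $j_m=i_m$. Couple $j_{v-1}$ to $j_v$ by $n_v$ for $1\leq v\leq m$.

\begin{proposition}\label{prop:train}
The motions of a train form a space of dimension one if $|\tau|=0$, and of dimension zero if $|\tau|=1$.
\end{proposition}
\begin{IEEEproof}
Regard $i_m$ and $j_m$ at first as different sliders of the same type. The velocity of $i_0$ along its line is then free and determines the motion. If it is nonzero, so is every $u_{j_v}$. Since $i_v$ and $j_v$ move along parallel lines, \eqref{eq:block} and induction give
\[
u_{i_v}=\pi_1\cdots\pi_v\,u_{j_v}.
\]
Every $d_e$ occurs once with each exponent, so $\pi_1\cdots\pi_m=(-1)^{|\tau|}$. The closing condition $u_{i_m}=u_{j_m}$ is thus automatic if $|\tau|=0$, and forces the zero motion otherwise.
\end{IEEEproof}

The second result is combinatorial. Consider a sensing graph $\mathcal U$ in which each agent is \emph{fixed}, or has a name $(e,\sigma,\ell)$ with $\sigma\in\Z_2$, or has a name $(v,\sigma,\ell)$ with $\sigma\in\Z_2^{E(v)}$. Here $\ell$ is an auxiliary label. A vector $\varphi\in\Z_2^E$ acts as a \emph{flip}: it adds $\varphi_e$, or the restriction of $\varphi$ to $E(v)$, to $\sigma$, and it leaves the fixed agents in place. Let $\mathcal U_\tau$ be the induced subgraph obtained by deleting all $(v,\sigma,\ell)$ with $|\sigma|\neq\tau_v$.

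\begin{proposition}\label{prop:cfi}
If every flip is an automorphism of $\mathcal U$ and $|\tau|=1$, then $\mathcal U_0$ and $\mathcal U_\tau$ are $k$-twins.
\end{proposition}
\begin{IEEEproof}
We follow the strategy of \cite{cfi,hella} and keep track of orbits. Put $(\partial\varphi)_v=\sum_{e\in E(v)}\varphi_e$, and let $1_v$ be the unit vector at $v$. The \emph{site} of an agent is $v$ for $(v,\sigma,\ell)$, the tail of $e$ for $(e,\sigma,\ell)$, and vertex $1$ for a fixed agent. For a tuple $\mathbf a$, let $B(\mathbf a)$ be the component $B(S)$ for the set $S$ of its sites.

Declare $\mathbf a\sim\mathbf a'$ if $\mathbf a'=\varphi\mathbf a$ for some $\varphi$ with
\begin{equation}\label{eq:twist}
\partial\varphi=\tau+1_{v^*},\qquad v^*\in B(\mathbf a).
\end{equation}
Such a $\varphi$ exists, since $H$ is connected and the right side has even sum. Since $\partial\varphi$ agrees with $\tau$ at all sites of $\mathbf a$, the tuple $\varphi\mathbf a$ lies in $\mathcal U_\tau$. Adding to $\varphi$ the edges of a path inside $B(\mathbf a)$ does not change $\varphi\mathbf a$. In this way, $v^*$ can be moved to any vertex of $B(\mathbf a)$.

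T1 holds because $\varphi$ is an automorphism of $\mathcal U$. T2 holds because deleting entries can only enlarge $B(\mathbf a)$.

For T3, let $\mathbf a$ have length less than $k$ and set of sites $S$. For each vertex $v$, move $v^*$ into $B(S\cup\{v\})\subseteq B(S)$, and call the resulting flip $\varphi^v$. Then $\varphi^v\mathbf a=\mathbf a'$ and $(\partial\varphi^v)_v=\tau_v$. So $\varphi^v$ maps the agents of $\mathcal U_0$ with site $v$ bijectively onto those of $\mathcal U_\tau$. These maps together form the required bijection.

For T4, let both $\Gamma$ and $\Gamma'$ consist of the flips with $\partial\varphi=0$. Adding such a flip preserves \eqref{eq:twist}, so sets of partners are unions of orbits. Conversely, suppose that $\varphi$ and $\psi$ produce two partners of one tuple, on either side. Move their vertices $v^*$ to the same place. Then $\partial(\varphi+\psi)=0$, and $\varphi+\psi$ maps one partner to the other.
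\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:twins}]
Given $\tau$, place $r+1$ trains with separate directions on one ground. By Proposition \ref{prop:train}, the space of motions has dimension $r+1$ if $|\tau|=0$, and is zero otherwise.

\emph{Removing ambiguities.} In each train, the blocks at a vertex $v$ are copies of one template. They differ only in the roles of $y_e^0$ and $y_e^1$. Partition the bodies other than the ground into classes $O_1,\dots,O_L$. The four copies of a template body form one class, and every other body forms a class by itself. Order the classes independently of $\tau$.

Let $\mu_0$ be the ground. For $j=1,\dots,L$, add a collector $\mu_j$ with one probe to each body of $O_j$ and its remaining probes, at least three, to $\mu_{j-1}$. Finally, add one probe from the ground to $\mu_L$.

If $|\tau|=0$, Lemma \ref{lem:probe}(1) leaves a space of motions of dimension at least $r$. If $|\tau|=1$, it shows that the linkage is rigid at every stage. Consider any realization in this case. Lemma \ref{lem:probe}(2), applied to the last probe, gives the identity on $\mu_L$ and on the inner bodies of that probe. Whenever $g_{\mu_j}=\id$, the same lemma gives the identity on $O_j$, on $\mu_{j-1}$, and on the inner bodies of the probes from $\mu_j$. By descending induction, every body is assigned the identity.

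\emph{Bounding degrees.} Each direction is used in a bounded number of couplings. Hence every node lies in a bounded number of bodies, and every body except the ground has bounded size.

Split the ground into pieces. For each train, take one piece for each $e\in E$ and one for each index $v\in\{0,\dots,m\}$, containing the corresponding anchors. Take one more piece for the nodes of probes. Arrange the pieces in a sequence, let consecutive pieces share three new pins, and call the first piece the ground. By fact 1, this changes neither the motions nor the realizations.

All bodies of the resulting linkage $\Lk_\tau$ have bounded size, and there are $O(mr)$ of them. So $\G(\Lk_\tau)$ has bounded degree and $O(kr)$ agents.

\emph{Symmetry.} Regard a probe aimed at a body of a block as part of that block. Choose the homes of the pins of a block according to the template. Give each anchor its ground piece as home, and give each remaining pin a home outside the blocks, independently of $\tau$.

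Name the anchors of $y_e^\sigma$ by $(e,\sigma,\ell)$. Name the nodes and observers created for a block $(v,\sigma)$ by $(v,\sigma,\ell)$. In both cases, $\ell$ records the train and the place in the template. All other agents are fixed.

Let $\mathcal U$ be the graph obtained by including all eight blocks at every vertex, each with its probes. A flip replaces $\sigma_e$ by $\sigma_e+\varphi_e$ in the blocks, and exchanges the anchors of $y_e^0$ and $y_e^1$ exactly when $\varphi_e=1$. It is therefore an automorphism of $\mathcal U$. Moreover, $\G(\Lk_\tau)=\mathcal U_\tau$.

Take $\G^-=\mathcal U_0$ and $\G^+=\mathcal U_\tau$ with $|\tau|=1$. The three assertions follow from Proposition \ref{prop:cfi} and Lemma \ref{lem:graph}. The observers of the ground are fixed agents, so the argument is unchanged if one edge between them is ranged.
\end{IEEEproof}

\subsection{Sparsity Counts and Cover Formulas}

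Laman's condition quantifies over all subgraphs, so we must show that conditions of this kind cannot separate twins. For weights $w\in\R^\E$, write $w(F)=\sum_{e\in F}w_e$.

\begin{definition}
A \emph{submodular sparsity count of width $k$} is a $k$-count $\kappa(\G,F)\geq0$, defined for nonempty $F\subseteq\E$, such that for each $\G$
\[
\kappa(F)+\kappa(F')\geq\kappa(F\cup F')+\kappa(F\cap F')
\]
whenever $F\cap F'\neq\emptyset$. Its \emph{rank} is
\[
\rk_\kappa(\G)=\max\{w(\E):w\geq0,\ w(F)\leq\kappa(F)\ \ \forall F\neq\emptyset\}.
\]
\end{definition}

If $\kappa$ is integer-valued, the maximum is attained at integer weights \cite{edmonds}, which select independent constraints from the edges. Caps on single edges are allowed, since lowering $\kappa$ on singletons preserves the inequality. With $V(F)$ the set of vertices covered by $F$, Laman's condition is $\rk_\kappa=2N-3$ for $\kappa(F)=2|V(F)|-3$. The counts of \cite{whiteley,sw,tay,kt} have the same form. Our definition also lets $\kappa$ depend on edge types, orientations, degrees, connected components, and the position of $F$ in the graph.

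\begin{theorem}\label{th:count}
Let $\kappa$ be a submodular sparsity count of width $k\geq2$. Then $\rk_\kappa$ takes equal values on $(k+2)$-twins. Consequently, neither rigidity nor global rigidity of sensing graphs is determined by such ranks together with $k$-counts, even among graphs of maximum degree at most $C$.
\end{theorem}
\begin{IEEEproof}
Let $\G,\G'$ be $(k+2)$-twins, and let $w$ be optimal for $\G$. The feasible set is convex and invariant under automorphisms. After averaging, we may assume that $w$ is $\Gamma$-invariant.

View edges as pairs of agents, and put $w'_{e'}=w_e$ whenever $e\sim e'$. By T1 and T4, this defines a $\Gamma'$-invariant weighting of the edges of $\G'$. By T3, it has the same total as $w$. We claim that it is feasible.

Suppose that a set containing an edge $e'$ violates its constraint. The function $\kappa(\G',\cdot)-w'(\cdot)$ is submodular on the sets containing $e'$, so its minimizers are closed under intersection. Let $F'$ be the smallest one. It violates its constraint, and it is invariant under the stabilizer of $e'$ in $\Gamma'$. Choose $e\sim e'$ and define
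\[
F=\{f:(e,f)\sim(e',f')\text{ for some }f'\in F'\}.
\]
By T4 and the invariance of $F'$, whenever $(e,f)\sim(e',f')$ we have $f\in F$ if and only if $f'\in F'$. In particular, $e\in F$.

Relate $\mathbf a$ to $\mathbf a'$ when $(e,\mathbf a)\sim(e',\mathbf a')$. This relation satisfies T1--T3 for $(\G,F)$ and $(\G',F')$ up to length $k$, and it preserves the weights of edges. Hence
\[
w(F)=w'(F')>\kappa(\G',F')=\kappa(\G,F),
\]
contrary to the feasibility of $w$.

Thus $\rk_\kappa(\G')\geq\rk_\kappa(\G)$, and equality follows by symmetry. The last assertion follows from Theorem \ref{th:twins}.
\end{IEEEproof}

The failure is also quantitative. The twins of Theorem \ref{th:twins} for $k+2$ have $r\geq N/(C(k+2))$. Any estimate of $\dof(\G)$ from the above data therefore errs by at least $N/(2C(k+2))$ on arbitrarily large bounded-degree graphs.

We turn to cover formulas. A graph is flexible in the plane if and only if its edges are covered by vertex sets $Y_j$ of size at least two, pairwise sharing at most one vertex, with
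\[
\textstyle\sum_j(2|Y_j|-3)<2N-3
\]
\cite{ly}. Such a cover is encoded by the ternary relation ``lie in a common set,'' and it is checked by counting. The rigid components supply a cover that is invariant under all automorphisms. In the formula for distances in $\R^3$ \cite{cjt,jt}, the maximal rigid clusters play this role. The next definition keeps only these features.

\begin{definition}
A class $\mathcal P$ of sensing graphs has \emph{invariant certificates of width $k$} if there is a property $\Phi(\G,W)$ that is a $k$-count, where $W$ is a family of relations on the agents of arity at most $k$, such that:
\begin{enumerate}
\item $\Phi(\G,W)$ implies $\G\in\mathcal P$;
\item every $\G\in\mathcal P$ satisfies $\Phi(\G,W)$ for some $W$ whose relations are invariant under all automorphisms of $\G$.
\end{enumerate}
\end{definition}

No submodularity is assumed here, and $W$ may be arbitrarily hard to find.

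\begin{theorem}\label{th:cover}
The classes of flexible, rigid, and globally rigid sensing graphs have no invariant certificates of any fixed width. This remains true among graphs of maximum degree at most $C$.
\end{theorem}
\begin{IEEEproof}
Let $\mathcal P$ be one of these classes, and suppose that it has certificates of width $k$. Theorem \ref{th:twins} gives $k$-twins $\G\in\mathcal P$ and $\G'\notin\mathcal P$. Let $W$ be an invariant certificate for $\G$. Replace each of its relations by the set of all partners of its tuples, obtaining a family $W'$ on $\G'$.

By T4, two partners either both belong to corresponding relations or both do not. With T2, this shows that $\sim$ is a $k$-equivalence between $(\G,W)$ and $(\G',W')$. Hence $\Phi(\G',W')$ holds, contradicting $\G'\notin\mathcal P$.
\end{IEEEproof}

\begin{corollary}
Neither rigidity nor global rigidity of sensing graphs is definable in fixed-point logic with counting. First-order sentences with counting quantifiers that define either property on all graphs with at most $N$ agents need $\Omega(N)$ variables.
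\end{corollary}
\begin{IEEEproof}
Combine Lemma \ref{lem:logic} with Theorem \ref{th:twins} for $r=1$.
\end{IEEEproof}

Feasibility of explicit linear programs, maximum flows, and sizes of maximum matchings are expressible in fixed-point logic with counting \cite{adh}. The corollary thus also excludes tests based on such problems, when their instances are defined from the sensing graph within that logic.

\subsection{Distances Assigned by a Numbering}

The rigidity function of \cite{vzd} selects the ranged edges by \eqref{eq:numbering}. The results on rigidity hold within this class too. The numbering only determines $\E_d$ and is not part of the structure.

\begin{proposition}\label{prop:numbering}
For all $k$ and $r$, there are bounded-degree $k$-twins on $O(kr)$ agents, each admitting a numbering that satisfies \eqref{eq:numbering}, such that one is rigid and the other has at least $r$ degrees of freedom.
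\end{proposition}
\begin{IEEEproof}
Take the $r+1$ trains with the split ground, without collectors or probes. We translate this linkage into a graph in a different way.

Give each body two observers and ten new pins of its own. The observers see all pins of the body, and its centers see the ten new pins. These edges are not ranged.

Suppose that agents $o,o'$ see the same ten generic points. Subtract a field so that $u_o=\omega_o=0$, put the origin at $p_o$, and write $b=p_{o'}$. By \eqref{eq:motion}, each of the ten points $z$ satisfies
\[
\big(u_{o'}+\omega_{o'}\times(z-b)\big)^\top(b\times z)=0.
\]
A polynomial of degree at most two that vanishes at ten generic points is zero. Its quadratic part is
\[
(\omega_{o'}^\top b)\|z\|^2-(\omega_{o'}^\top z)(b^\top z),
\]
whose vanishing gives $\omega_{o'}=0$. The remaining part gives $u_{o'}\parallel b$. After subtracting a dilation, both agents and all points seen by both are at rest. So each body moves by one similarity field, whose rotation part is shared by its observers and centers.

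It remains to determine the angular velocities of the pins without constraining the linkage. Each pin of a ground piece sees both observers of its home piece by ranged edges. This fixes the scale of the ground and the attitude of the pin relative to it. Assume from now on that the ground is at rest.

Every other pin $i$ was created for one train and one index $v$. In the corresponding ground piece, let $o,o'$ be the observers and $l$ the first of the ten new pins. Add an agent $j$ that sees $o,o'$ by ranged edges, so that it can only rotate about their line. Let $i$ see $l$ and $j$ without range.

These two bearings admit an angular velocity $\omega_i$ exactly when the angle between them is stationary, and $\omega_i$ is then unique. The gradient of this angle with respect to $p_j$ is nonzero and does not depend on $p_o,p_{o'}$. By genericity, it is not orthogonal to $(p_{o'}-p_o)\times(p_j-p_o)$. So every $u_i$ determines exactly one rotation rate of $j$ and one $\omega_i$. The graph therefore has $r+1$ degrees of freedom if $|\tau|=0$, and none otherwise.

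Number first the pins of the ground and the added agents $j$, then the other pins, and finally the centers and observers. Exactly the ranged edges are increasing. Degrees remain bounded, and the construction commutes with flips, so Proposition \ref{prop:cfi} applies.
\end{IEEEproof}

We do not claim global rigidity for this version.

\section{Discussion}\label{sec:disc}

Three remarks delimit the results.

Firstly, bearings without distances are essential. If $\E_d=\E$, then \eqref{eq:motion} says that each agent and the agents it sees move as one rigid body. Its angular velocity is determined exactly when it sees at least two agents. For $N\geq3$, the graph is therefore rigid if and only if all out-degrees are at least two and the union of the complete graphs on the closed out-neighborhoods is generically rigid in $\R^3$. The formula of \cite{cjt,jt} and the algorithm of \cite{dt} then apply.

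Secondly, the results concern the form of a characterization and do not bound running time. Evaluating the rigidity matrix at random positions separates our twins with high probability. Criteria that order the agents, such as inductive constructions, are not excluded. Neither are criteria that solve linear equations modulo two.

Finally, the construction uses unknown attitudes, rotation axes with many different directions, and edges that are not reciprocated. We make no claim about planar networks, bearings in a common frame, or fully reciprocal sensing. The constant $C$ is large, and we have not tried to reduce it.

\section{Conclusion and Future Work}\label{sec:concl}

For directed networks with body-frame bearings and partial distance information, a globally rigid graph and a flexible graph can agree in every count with up to a linear number of variables. As a result, no submodular sparsity count and no invariant certificate of bounded width identifies the rigid graphs, and hence the graphs that generate all internal forces of a generic grasp. Two natural next questions are whether adding linear algebra over finite fields suffices to define rigidity in $\mathsf{SE}(3)$, and whether similar twins exist for bar-joint frameworks in higher dimensions.

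\end{document}
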